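# Testable and Actionable Calibration for Joint Decisions

Claude

*Autonomous unpublished manuscript*

## Abstract

Bairaktari, Hu, Nguyen and Ullman gave a calibration measure that can be estimated from $T$ samples with error $\tilde O(T^{-1/2})$ and that bounds the swap regret of every decision made from one binary prediction. Many decisions, such as ranking, matching and staffing, combine a large number of predictions. We determine what a calibration measure can guarantee for them.

Consider a decision based on $n$ independent predictions, with any action space and any utility that changes by at most $1/n$ when one outcome changes. We prove that the optimal testability rate of an actionable measure is, up to logarithmic factors,
$$T^{-1/2}+\min\{n^{1/3}T^{-2/3},\;T^{-2/5}\}.$$
Thus combining up to $\sqrt T$ predictions costs nothing, and the rate is never worse than $T^{-2/5}$, although there are $2^n$ joint outcomes. All these rates are attained by rescaling one measure, the Root Calibration Error ($\mathsf{RCE}$), and using a quantal response. Best-responding after any task-independent post-processing, rounding included, is polynomially worse: its optimal rate is $\min\{n^{1/4}T^{-1/2},T^{-1/3}\}$. If arbitrary estimators may replace the plug-in estimator, the optimal rate for unbounded $n$ becomes $T^{-4/9}$.

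## 1 Introduction

Each morning a hospital receives a risk prediction for every patient. It then assigns patients to wards and staffs each ward for its total load. This is a single decision, and its quality depends jointly on hundreds of predictions and outcomes. The predictor, however, was audited one patient at a time, by computing a calibration error on a test set. We ask what such an audit can promise the hospital.

### 1.1 Testable and actionable calibration for one prediction

A *source* is a distribution $\mathcal D$ of a prediction and an outcome $(p,y)\in[0,1]\times\{0,1\}$. It is *calibrated* if $\mathbb E[y\mid p]=p$. Best-responding to a calibrated source incurs no swap regret [FV97]. The Calibration Decision Loss ($\mathsf{CDL}$) of Hu and Wu [HW24] is the largest swap regret of the best response over all bounded tasks. It cannot be estimated from samples [RSB+25].

Bairaktari, Hu, Nguyen and Ullman [BHNU26] removed this obstacle by letting the calibration measure prescribe the response. Their measure $\mathsf{SCDL}$ bounds the swap regret of a user who rounds the prediction and then best-responds. Its estimation error is $\tilde O(T^{-1/2})$, which they show is optimal.

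### 1.2 The challenge of joint decisions

Let $(p_i,y_i)\sim\mathcal D_i$ be independent for $i=1,\dots,n$, and write $\mathbf D=\mathcal D_1\otimes\dots\otimes\mathcal D_n$. The sources may be equal or different.

An *$n$-case task* $Z=(A,U)$ has an arbitrary action space $A$ and a bounded utility $U:A\times\{0,1\}^n\to\mathbb R$. We require that flipping one outcome changes $U$ by at most $1/n$, so utility is measured per case. For $n=1$ this includes every task of [BHNU26]. The swap regret of a randomized response $r:[0,1]^n\to\Delta(A)$ is
$$\mathsf{SR}_Z(r,\mathbf D):=\sup_{\sigma:A\to A}\ \mathbb E_{(p,y)\sim\mathbf D,\ a\sim r(p)}\,[U(\sigma(a),y)-U(a,y)].$$

Some assumption such as independence is needed. Two calibrated predictions of $1/2$ do not tell us whether the outcomes are always equal or always different. Under independence, perfect calibration of each source gives zero regret. Approximate calibration is more fragile.

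**Example 1.** Let $p$ be uniform on $[1/3,2/3]$, and let $\mathcal D_\pm$ have $\mathbb E[y\mid p]=p\pm\eta$. The formula of [HW24] for $\mathsf{CDL}$ and the bound $\mathsf{SCDL}\le\mathsf{CDL}$ of [BHNU26] give $\mathsf{SCDL}(\mathcal D_\pm)\le \mathsf{CDL}(\mathcal D_\pm)\le3\eta^2$.

Consider the staffing task $U(a,y)=-|a-\frac1n\sum_i y_i|$. The action of any response has the same law under $\mathcal D_+^{\otimes n}$ and $\mathcal D_-^{\otimes n}$. The load has mean $1/2\pm\eta$ and standard deviation at most $1/(2\sqrt n)$. So for one of the two sources, the regret against a constant action is at least $\eta-n^{-1/2}$. For large $n$, the guarantees of $\mathsf{CDL}$ and $\mathsf{SCDL}$ lose a square root, whatever response is used.

We therefore pose Question 1 of [BHNU26] for joint decisions.

**Question 1.** Find a measure $\mathsf{CAL}\ge0$ on sources, possibly depending on $n$ and $T$, that has the following properties with $\varepsilon$ as small as possible.

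1. **$n$-actionable.** For every $n$-case task $Z$ and every $\alpha\ge0$, there is a response $r_{Z,\alpha}$ such that $\mathsf{SR}_Z(r_{Z,\alpha},\mathbf D)\le\alpha$ whenever $\mathsf{CAL}(\mathcal D_i)\le\alpha$ for all $i$. The response does not depend on the sources.
2. **$\varepsilon$-testable.** If $S$ is the empirical distribution of $T$ i.i.d. draws from a calibrated source, then $\mathbb E[\mathsf{CAL}(S)]\le\varepsilon$.

### 1.3 Our results: optimal rates for every number of predictions

Define
$$\Phi_n(\rho):=\rho+\min\{n^{1/3}\rho^{4/3},\rho^{4/5}\},\qquad \Psi_n(\rho):=\min\{n^{1/4}\rho,\rho^{2/3}\}.$$
All implied constants in this paper are absolute, and $T\ge2$.

Our measure $\mathsf{RCE}$ (Definition 1.5) depends on neither $n$ nor $T$. It is sound, complete, continuous and consistent. Its plug-in estimation error is $O(\sqrt{\log T/T})$ on every source. Its main property is a composition theorem.

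**Theorem 1.1 (Composition).** For every $n$-case task $Z$ and every $\rho\in(0,1)$ there is a response $r$ such that
$$\mathsf{SR}_Z(r,\mathbf D)=O\big(\Phi_n(\rho)\ln(4/\rho)\big)\qquad\text{whenever }\mathsf{RCE}(\mathcal D_i)\le\rho\text{ for all }i.$$

The theorem also covers an arbitrary utility with values in $[0,1]$, after dividing it by $n$, and then gives regret $O(n\rho\ln(4/\rho))$. This includes tasks whose actions are adaptive policies that observe outcomes as they go.

No measure does better than Theorem 1.1, even one designed for particular values of $n$ and $T$.

**Theorem 1.2 (Optimal rate).** The optimal $\varepsilon$ in Question 1 is $\Omega(\Phi_n(T^{-1/2}))$ and $O(\Phi_n(T^{-1/2})\log^{5/3}T)$.

There are three regimes. The rate is $T^{-1/2}$ for $n\le T^{1/2}$, it is $n^{1/3}T^{-2/3}$ for $T^{1/2}\le n\le T^{4/5}$, and it is $T^{-2/5}$ for all larger $n$.

Our response rounds the predictions and then plays a quantal (logit) response. The authors of [BHNU26] asked about the power of such responses. We show that the quantal step improves the exponent. Say that the responses $r_{Z,\alpha}$ are *post-processed best responses* if each is a best response to $\tilde p\sim\kappa_\alpha(p)$, where $\kappa_\alpha$ is a randomized map from $[0,1]^n$ to itself that does not depend on $Z$. This covers binning, adding noise, and schemes that process the $n$ predictions jointly.

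**Theorem 1.3 (The cost of best-responding).** If Question 1 is restricted to post-processed best responses, the optimal $\varepsilon$ is $\Omega(\Psi_n(T^{-1/2}))$ and $O(\Psi_n(T^{-1/2})\log^{3/2}T)$.

The loss comes from interactions between outcomes. If $U$ is affine in $y$, as in top-$k$ selection or matching under arbitrary constraints, then rounding and best-responding attains $O(T^{-1/2}\log T)$ for every $n$ (Theorem 5.3). The case $n=1$ is the rate of [BHNU26].

Rossellini et al. [RSB+25] allow any estimator of the measure. Call $\mathsf{CAL}$ *$\varepsilon$-estimable* if it vanishes on calibrated sources and some estimator using $T$ samples has expected absolute error at most $\varepsilon$ on every source. For the measures in [BHNU26], this notion gives the same bounds as plug-in testability. For joint decisions the two notions separate.

**Theorem 1.4 (General estimators).** Among measures that are $n$-actionable for all $n$, the optimal $\varepsilon$ for $\varepsilon$-estimability is $\Omega(T^{-4/9})$ and $O(T^{-4/9}\log^2T)$ as $T\to\infty$.

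**Table 1.** Optimal rates up to logarithmic factors.

| Setting | $n$ cases | All $n$ at once |
|---|---|---|
| Post-processed best response | $\min\{n^{1/4}T^{-1/2},T^{-1/3}\}$ | $T^{-1/3}$ |
| Any response | $T^{-1/2}+\min\{n^{1/3}T^{-2/3},T^{-2/5}\}$ | $T^{-2/5}$ |
| Any response, any estimator | not determined here | $T^{-4/9}$ |
| Utilities affine in $y$ | $T^{-1/2}$ | $T^{-1/2}$ |

### 1.4 Technical overview

**Definition of $\mathsf{RCE}$.** On each interval of predictions, we compare the total under-prediction with the total over-prediction on a square-root scale.

**Definition 1.5 (Root Calibration Error).** For $m\in\{1,2,4,\dots\}$ and $(p,y)\sim\mathcal D$, round $mp$ at random to a neighboring integer $k\in\{0,\dots,m\}$, with $\mathbb E[k\mid p,y]=mp$. For a set $I\subseteq\{0,\dots,m\}$ of consecutive integers, let
$$A_I:=\mathbb E\big[(y-p)_+\,\mathbb I[k\in I]\big],\qquad B_I:=\mathbb E\big[(p-y)_+\,\mathbb I[k\in I]\big].$$
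Define
$$H_m(\mathcal D):=\max_I\big|\sqrt{A_I}-\sqrt{B_I}\big|,\qquad \mathsf{RCE}(\mathcal D):=\sup_m\ \min\{H_m(\mathcal D),1/m\}.$$

Square roots stabilize the variance, so testability is immediate. A bound $H_m\le\rho$ says that the bias on every interval is about as small as the sampling noise of $1/\rho^2$ calibrated draws.

**Actionability of $\mathsf{RCE}$.** We move the outcome probabilities linearly from their predicted values to their true values and track the utility of the response. The initial slope is $O(\rho)$ by a monotonicity argument. The second derivative is a sum over pairs of cases. Bessel's inequality bounds it by $\sqrt n$ times a quantity that measures how strongly the action can correlate with the biases of two cases at once.

For a best response on $m$ bins, this quantity is $\rho^2m$ and the approximation error is $1/m$. For a quantal response with parameter $\beta$, the approximation error is $\tilde O(1/\beta)$, but the quantity is only $\tilde O(\rho^2\sqrt\beta)$. The reason is Lemma 5.4: as two predictions range over the dyadic squares of any fixed size, the squared Hellinger diameters of the action distribution sum to $O(\beta)$.

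**Lower bounds.** Every valid measure accepts two samples with the same predictions and different outcomes. We build a task with two parts. The first forces the action to reveal the predictions. The second asks for a signed total of the outcomes on which the two samples disagree.

### 1.5 Related work

The closest work is [BHNU26]. From it we take the formulation of Question 1, randomized rounding, and the idea of balancing a binned error against $1/m$, which goes back to [BGHN23]. Lemma 3.3 adapts the bin-by-bin argument of [HW24]. Example 1 and our lower bounds use pairs of sources that a response cannot distinguish, as in [HWY25, BHNU26]. Decisions made from noisy versions of a single prediction are studied in [HWY25, GSTT26].

$\mathsf{RCE}$ is a variance-normalized relative of the cutoff calibration error [RSB+25]. Normalized scans over intervals are classical in statistics [DS01]. Bias bounds that scale with the square root of an event's frequency are central to [NRRX25, RS24].

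Quantal responses [MP95] were used for decision calibration in [RS24, TWWZ25]. Work on multi-dimensional forecasting [GHR24, RS24, FKO+25, RDK+26] constructs or audits the whole vector forecast, with bounds that depend on the dimension or on the number of actions. Here only the scalar sources are audited, and the rate $T^{-2/5}$ depends on neither. Our results are statistical. We do not claim that the quantal response can be sampled efficiently for every task.

### 1.6 Paper organization

Section 2 fixes notation. Sections 3, 4 and 5 prove the basic properties, testability and actionability of $\mathsf{RCE}$. Section 6 proves the lower bounds in Theorems 1.2 and 1.3. Section 7 proves Theorem 1.4.

## 2 Preliminaries

We write $X\lesssim Y$ for $X=O(Y)$. For an $n$-case task and $x\in[0,1]^n$, let
$$u(a,x):=n\,\mathbb E_{y\sim\mathsf{Ber}(x_1)\otimes\dots\otimes\mathsf{Ber}(x_n)}U(a,y),\qquad G(x):=\max_a u(a,x).$$
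As in [BHNU26], we assume that the maximum is attained, and we call a maximizer $r_Z^*(x)$ a best response.

The function $u(a,\cdot)$ is multilinear and $|\partial_iu|\le1$. In particular, $\partial_iu$ does not depend on $x_i$, and $\partial_{ij}u$ depends on neither $x_i$ nor $x_j$. The function $G$ is convex and 1-Lipschitz in each coordinate separately. A best response to any point has swap regret at most $2$.

For distributions $P,P'$ on a finite set, write $P[g]:=\mathbb E_{a\sim P}\,g(a)$ and $h(P,P')^2:=\sum_a(\sqrt{P(a)}-\sqrt{P'(a)})^2\le2$. The Hellinger distance $h$ is a metric, and $h^2$ is jointly convex. By Cauchy–Schwarz,
$$|P[g]-P'[g]|\le h(P,P')\sqrt{2P[g^2]+2P'[g^2]}.\tag{1}$$

Let $\hat\mu$ be the average of $T$ i.i.d. variables in $[0,1]$ with mean $\mu$. Hoeffding's inequality [Hoe63] bounds the probability of a tail beyond $x$ by $e^{-T\,\mathrm{kl}(x\|\mu)}$, where $\mathrm{kl}$ is the binary relative entropy. Since $\mathrm{kl}(x\|\mu)\ge(\sqrt x-\sqrt\mu)^2$,
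$$\Pr\big[|\sqrt{\hat\mu}-\sqrt\mu|>v\big]\le2e^{-Tv^2}.\tag{2}$$

The smooth calibration error $\mathsf{smCE}(\mathcal D)$ is the supremum of $\mathbb E[w(p)(y-p)]$ over 1-Lipschitz $w:[0,1]\to[-1,1]$. It vanishes exactly on calibrated sources. The lower distance to calibration $\mathsf{DistCal}(\mathcal D)$ is the infimum of $\mathbb E|p-p'|$ over couplings in which $(p',y)$ is calibrated. It satisfies $\mathsf{DistCal}\le2\,\mathsf{smCE}$ [BGHN23].

## 3 Basic Properties of RCE

If $H_m(\mathcal D)\le\rho$, then for every interval $I$,
$$\big|\mathbb E[(y-p)\mathbb I[k\in I]]\big|=|A_I-B_I|\le\rho\sqrt{2(A_I+B_I)}=\rho\sqrt{2\,\mathbb E\big[|y-p|\,\mathbb I[k\in I]\big]}.\tag{3}$$
If $\mathsf{RCE}(\mathcal D)\le\rho$, then $H_m(\mathcal D)\le\rho$ for every power of two $m<1/\rho$.

**Theorem 3.1.** If $(p,y)\sim\mathcal D$ and $(p',y)\sim\mathcal D'$ are coupled, then
$$|\mathsf{RCE}(\mathcal D)-\mathsf{RCE}(\mathcal D')|\le2(\mathbb E|p-p'|)^{1/3}.$$
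Moreover, $\frac1{10}\mathsf{DistCal}\le\mathsf{RCE}\le2\,\mathsf{DistCal}^{1/3}$, and $\mathsf{RCE}$ vanishes exactly on calibrated sources.

*Proof.* Let $d=\mathbb E|p-p'|$. The function $p\mapsto\Pr[k\in I\mid p]$ is $m$-Lipschitz, so $A_I$ and $B_I$ change by at most $2md$. Hence $\min\{H_m,1/m\}$ changes by at most $\min\{\sqrt{8md},1/m\}\le2d^{1/3}$. A calibrated source has $A_I=B_I$, so its $\mathsf{RCE}$ is zero. Together these facts give the upper bound in terms of $\mathsf{DistCal}$.

Suppose $\mathsf{RCE}(\mathcal D)\le\rho$ with $\rho\in(0,1)$, and choose $m$ with $\rho<1/m\le2\rho$. Replacing $w(p)$ by $w(k/m)$ changes $\mathbb E[w(p)(y-p)]$ by at most $1/m$. Summation by parts and (3) bound the remaining expectation by $2\sqrt2\rho$. Thus $\mathsf{smCE}\le5\,\mathsf{RCE}$, which gives the other claims. ∎

For a fixed $m$, we work with the *grid prediction* $z:=(k+1)/(m+2)$ and three functions of it:
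$$q:=\mathbb E[y\mid z],\qquad \delta:=\tfrac m{m+2}\,\mathbb E[y-p\mid z],\qquad s:=\big(\tfrac m{m+2}\big)^2\,\mathbb E\big[|y-p|\ \big|\ z\big].$$
Note that $s\le1$, and that $\delta=0$ wherever $s=0$.

**Lemma 3.2.** Suppose $H_m(\mathcal D)\le\rho$.

(a) For every interval $I\subseteq[0,1]$, $\ |\mathbb E[\delta\,\mathbb I[z\in I]]|\le\rho\sqrt{2\,\mathbb E[s\,\mathbb I[z\in I]]}\le\rho\sqrt{2\Pr[z\in I]}$.

(b) For $t\in[0,1]$, the point $x=z+t\delta$ lies in $[0,1]$ and satisfies $x(1-x)\ge t(1-t)s$.

(c) $|z+\delta-q|\le2/m$.

*Proof.* Part (a) is (3), rescaled. Let $\xi=(1-t)p+ty$ and $\bar\xi=\mathbb E[\xi\mid z]$. Then
$$x=\frac{m\bar\xi+e}{m+2},\qquad\text{where } e:=k+1-m\,\mathbb E[p\mid z]\in[0,2].$$
So $x\ge\frac m{m+2}\bar\xi$ and $1-x\ge\frac m{m+2}(1-\bar\xi)$. Checking $y=0$ and $y=1$ shows that $\xi(1-\xi)\ge t(1-t)|y-p|$. By concavity, $\bar\xi(1-\bar\xi)\ge\mathbb E[\xi(1-\xi)\mid z]$, which proves (b). For $t=1$ we have $\bar\xi=q$ and $x-q=(e-2q)/(m+2)$, which proves (c). ∎

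**Lemma 3.3.** Suppose $H_m(\mathcal D)\le\rho$. For every convex 1-Lipschitz $g:[0,1]\to\mathbb R$,
$$\mathbb E[g(z+\delta)-g(z)]\lesssim\rho+\rho^2m\ln(2m).$$

*Proof.* Write $g(x)=g(0)+g'(0)x+\int(x-\theta)_+\,d\mu(\theta)$, where $\mu\ge0$ has mass at most 2. By Lemma 3.2(a), the linear part contributes at most $\sqrt2\rho$. For each $\theta$,
$$(z+\delta-\theta)_+-(z-\theta)_+\le\delta\,\mathbb I[z>\theta]+(|\delta|-|z-\theta|)_+.$$
The first term has expectation at most $\sqrt2\rho$. A grid point of probability $w$ at distance $d$ from $\theta$ contributes at most
$$(\rho\sqrt{2w}-wd)_+\le\min\{\sqrt2\rho,\ \rho^2/(2d)\}$$
to the expectation of the second term. Use the first bound for the at most two grid points with $d<1/(m+2)$. Use the second bound for the others, and sum the harmonic series. ∎

## 4 Testability of RCE

**Theorem 4.1.** Let $S$ be the empirical distribution of $T$ i.i.d. draws from any source $\mathcal D$, and let $\zeta\in(0,1)$. With probability at least $1-\zeta$,
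$$|\mathsf{RCE}(S)-\mathsf{RCE}(\mathcal D)|\le2\sqrt{\ln(16T^2/\zeta)/T}.$$

*Proof.* After averaging over the rounding, each $A_I$ and $B_I$ is the mean of a $[0,1]$-valued function of $(p,y)$. There are at most $4T^2$ pairs $(m,I)$ with $m\le T$. By (2) and a union bound, with probability at least $1-\zeta$ all their square roots are estimated within $v=\sqrt{\ln(16T^2/\zeta)/T}$. Then $|H_m(S)-H_m(\mathcal D)|\le2v$ for all $m\le T$. For $m>T$, both truncated terms lie in $[0,1/T]$, and $1/T\le2v$. ∎

Keeping only $m\le\sqrt T$ and using prefix sums computes $\mathsf{RCE}(S)$ to within $T^{-1/2}$ in time $O(T\log T)$.

## 5 Actionability of RCE

In this section $H_m(\mathcal D_i)\le\rho$ for all $i$. We round the $n$ predictions independently, so $z,q,\delta,s$ are now vectors with independent coordinates. The action is drawn from a distribution $P_z$ that depends only on $z$. Define
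$$f(t):=\tfrac1n\,\mathbb E[u(a,z+t\delta)],\qquad t\in[0,1].$$
By multilinearity,
$$f'(t)=\frac1n\sum_i\mathbb E[\delta_i\,\partial_iu(a,z+t\delta)],\qquad f''(t)=\frac1n\sum_{i\ne j}\mathbb E[\delta_i\delta_j\,\partial_{ij}u(a,z+t\delta)].$$

### 5.1 Reducing swap regret to derivatives of $f$

**Lemma 5.1.** Suppose that $\mathbb E_{a\sim P_z}\partial_iu(a,z)$ is nondecreasing in $z_i$, for every $i$ and every value of the other coordinates. Then the swap regret is at most
$$\frac1n\mathbb E[G(z)-u(a,z)]+\min\Big\{\max_t|f'(t)|,\ \int_0^1|f''(t)|\,dt\Big\}+O\Big(\frac1m+\rho+\rho^2m\ln(2m)\Big).$$

*Proof.* Given $z$, the outcomes are independent with means $q_i$, and they are independent of $a$. So the swap regret is at most $\frac1n\mathbb E[G(q)-u(a,q)]$. By Lemma 3.2(c), replacing $q$ by $z+\delta$ costs at most $4/m$. The resulting quantity equals
$$\tfrac1n\mathbb E[G(z+\delta)-G(z)]+\tfrac1n\mathbb E[G(z)-u(a,z)]+f(0)-f(1).$$

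For the first term, change one coordinate at a time from $z_i$ to $z_i+\delta_i$. Conditional on the other coordinates, Lemma 3.3 applies to each step.

A nondecreasing function from the grid to $[-1,1]$ is a linear combination of indicators of intervals, with coefficients of total absolute value at most 3. Conditioning on the other coordinates and using Lemma 3.2(a) therefore gives $|f'(0)|\le3\sqrt2\rho$. Finally, $|f(0)-f(1)|$ is at most $\max|f'|$, which is at most $|f'(0)|+\int_0^1|f''|$. ∎

This proof bounds the regret even against swaps that see all of $z$. So our responses do not lower their regret by hiding the rounded predictions.

**Lemma 5.2.** For $t\in(0,1)$ and $i\ne j$, let $N_{ij}(t)^2:=\mathbb E\big[s_is_j\,\partial_{ij}u(a,z+t\delta)^2\big]$. Then
$$\frac1n\sum_{i\ne j}N_{ij}(t)\le\sqrt{\frac n{t(1-t)}}.$$

*Proof.* Fix $a$, $i$ and $x=z+t\delta$. The multilinear function $\varphi=\partial_iu(a,\cdot)$ is bounded by 1. For independent $Y_j\sim\mathsf{Ber}(x_j)$ we have $\mathbb E[\varphi(Y)(Y_j-x_j)]=x_j(1-x_j)\partial_j\varphi(x)$. The variables $Y_j-x_j$ are orthogonal, so Bessel's inequality gives
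$$\sum_jx_j(1-x_j)\,\partial_{ij}u(a,x)^2\le1.$$
By Lemma 3.2(b) and $s_i\le1$, we get $\sum_{i\ne j}N_{ij}(t)^2\le n/(t(1-t))$. Apply Cauchy–Schwarz over the pairs $(i,j)$. ∎

### 5.2 The best response

Let $\Lambda(Z)^2:=\sup_{a,x}\sum_{i\ne j}\partial_{ij}u(a,x)^2$. This is zero if $U$ is affine in $y$. It is at most 1 if $U(a,y)=\varphi_a(\frac1n\sum_iw_{a,i}y_i)$ with $|w_{a,i}|,|\varphi_a'|,|\varphi_a''|\le1$, which allows smooth risk aversion.

**Theorem 5.3.** Let $\rho\in(0,1)$ and suppose $\mathsf{RCE}(\mathcal D_i)\le\rho$ for all $i$. For an $m$ depending only on $n$ and $\rho$, the response $a=r_Z^*(z)$ has swap regret $O(\Psi_n(\rho)\ln(4/\rho))$. For an $m$ depending only on $\Lambda(Z)$ and $\rho$, it has swap regret $O\big(\rho\sqrt{\ln(4/\rho)+\Lambda(Z)}\big)$.

*Proof.* Let $m<1/\rho$. The number $\partial_iu(r_Z^*(z),z)$ is a subgradient of $G$ in coordinate $i$, so it is nondecreasing in $z_i$. Hence Lemma 5.1 applies, and its first term is zero.

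Applying Lemma 3.2(a) to single grid points gives $\mathbb E[\delta_i^2/s_i]\le2\rho^2(m+1)$, where $0/0=0$. By Cauchy–Schwarz and independence,
$$|f'(t)|\le\rho\sqrt{2(m+1)},\qquad|f''(t)|\le2\rho^2(m+1)\cdot\frac1n\sum_{i\ne j}N_{ij}(t).$$
The last factor is bounded by Lemma 5.2, and also by $\Lambda(Z)$. Since $(t(1-t))^{-1/2}$ is integrable, the swap regret is at most a constant times
$$\frac1m+\rho+\rho^2m\ln(2m)+\min\{\rho\sqrt m,\ \rho^2m\sqrt n,\ \rho^2m\Lambda(Z)\}.$$
For the first claim, take the largest power of two below $1/\Psi_n(\rho)$. For the second, take the largest power of two below $1/(\rho\sqrt{\ln(4/\rho)+\Lambda(Z)})$. If there is none, the trivial bound 2 suffices. ∎

### 5.3 The quantal response

Let $M$ be the set of actions $r_Z^*(z)$ as $z$ ranges over the grid, so that $|M|\le(m+1)^n$. For $\beta\ge1$, $x\in[0,1]^n$ and $a\in M$, define
$$P_x(a):=e^{\beta(u(a,x)-F(x))},\qquad F(x):=\frac1\beta\ln\sum_{a\in M}e^{\beta u(a,x)}.$$
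Our response draws $a\sim P_z$.

The function $F$ is convex and 1-Lipschitz in each coordinate, and $\partial_iF(x)=\mathbb E_{a\sim P_x}\partial_iu(a,x)$. So the hypothesis of Lemma 5.1 holds. Also, $\mathbb E_{a\sim P_z}u(a,z)=F(z)-\mathrm{Ent}(P_z)/\beta$, where $\mathrm{Ent}$ is the Shannon entropy, and $F\ge G$ on the grid. Hence
$$\tfrac1n\mathbb E[G(z)-u(a,z)]\le\ln(m+1)/\beta.\tag{4}$$

We prove Theorem 1.1 using two lemmas. Fix all but $d\in\{1,2\}$ coordinates of $x$. Let $\mathcal Q_\ell$ be the partition of $[0,1)^d$ into half-open dyadic cubes of side $2^{-\ell}$, and let
$$\operatorname{diam}(Q):=\sup_{x,x'\in Q}h(P_x,P_{x'}).$$

**Lemma 5.4.** For every $\ell\ge0$,
$$\sum_{Q\in\mathcal Q_\ell}\operatorname{diam}(Q)^2\le\begin{cases}\min\{2^{\ell+1},\ \beta2^{-\ell}\}&\text{if }d=1,\\ 24\beta&\text{if }d=2.\end{cases}$$

*Proof.* For a smooth convex $g$ and an interval $I$ with endpoints $l<r$, let $J(g,I)$ be the largest amount by which the chord over $I$ exceeds $g$ on $I$. We use three facts.

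- We have $J(g,I)\le\frac{|I|}4(g'(r)-g'(l))$. So if $g$ is 1-Lipschitz, the sum of $J(g,I)$ over the dyadic intervals of length $2^{-\ell}$ is at most $2^{-\ell}/2$.
- For $x,x'\in I$, the midpoint gap $\frac{g(x)+g(x')}2-g(\frac{x+x'}2)$ is at most $J(g,I)$.
- $J(g,I)$ is at most twice the midpoint gap of $l$ and $r$, because the chord minus $g$ is concave and nonnegative.

Suppose $x$ and $x'$ differ in one coordinate. Then $u(a,\cdot)$ is affine on the segment between them, so
$$\sum_a\sqrt{P_x(a)P_{x'}(a)}=\exp\Big(-\beta\Big[\tfrac{F(x)+F(x')}2-F\big(\tfrac{x+x'}2\big)\Big]\Big).$$
Thus $h(P_x,P_{x'})^2$ is at most $2\beta$ times the midpoint gap of $F$. Together with $h^2\le2$, this proves the case $d=1$.

For $d=2$, consider a square $I\times I'$. Let $c$ be the midpoint of $I$, and let $l',r'$ be the endpoints of $I'$. For $x_2\in I'$, compare $F(x_1,x_2)$ with the linear interpolation between $F(x_1,l')$ and $F(x_1,r')$. When $x_1$ is an endpoint of $I$, we use that $F$ is at most the interpolation. When $x_1=c$, we use that $F$ is at least the interpolation minus $J(F(c,\cdot),I')$. This bounds the midpoint gap of $F(\cdot,x_2)$ over $I$. By the second and third facts,
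$$\sup_{x_2\in I'}J(F(\cdot,x_2),I)\le2\big[J(F(\cdot,l'),I)+J(F(\cdot,r'),I)+J(F(c,\cdot),I')\big].$$

Now sum over all squares. Each of the three terms runs along $2^\ell$ lines, and each line contributes at most $2^{-\ell}/2$. So the left side sums to at most 3. Hence the largest value of $h^2$ along a horizontal segment within a square, summed over the squares, is at most $6\beta$. The same holds for vertical segments. Any two points of a square are joined by one segment of each kind, so the total is at most $2(6\beta+6\beta)$. ∎

**Lemma 5.5.** For the quantal response and $t\in(0,1)$,
$$|f'(t)|\lesssim\rho\beta^{1/4},\qquad|f''(t)|\lesssim\rho^2\ln(2m)\sqrt{\frac{n\beta}{t(1-t)}}.$$

*Proof.* Fix an index $i$ (the case $d=1$) or a pair $i\ne j$ (the case $d=2$), and condition on the other coordinates of $z$. For a subset $Q$ of $[0,1)^d$, write $\mathbb I_Q$ for the indicator that the free coordinates lie in $Q$. Define
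$$\begin{aligned}d=1:&\quad b(Q)=\mathbb E[\delta_i\mathbb I_Q],&&\omega(Q)=\mathbb E[s_i\mathbb I_Q],&&g(a)=\partial_iu(a,z+t\delta);\\ d=2:&\quad b(Q)=\mathbb E[\delta_i\delta_j\mathbb I_Q],&&\omega(Q)=\mathbb E[s_is_j\mathbb I_Q],&&g(a)=\partial_{ij}u(a,z+t\delta).\end{aligned}$$
The function $g$ does not depend on the free coordinates. By Lemma 3.2(a) and independence, every dyadic cube satisfies
$$|b(Q)|\le(\sqrt2\rho)^d\sqrt{\omega(Q)}.\tag{5}$$
The conditional expectation that we must bound is $X:=\sum_zb(\{z\})P_z[g]$.

Points and cubes with $\omega=0$ also have $b=0$, and we discard them. Let $P_Q$ be the $\omega$-weighted average of $P_z$ over $z\in Q$. Let $\hat Q$ be the parent of $Q$, and let $Q_0=[0,1)^d$. At level $L:=\lceil\log_2(m+2)\rceil$, each cube contains at most one grid point. Therefore
$$X=b(Q_0)P_{Q_0}[g]+\sum_{\ell=1}^L\sum_{Q\in\mathcal Q_\ell}b(Q)\big(P_Q[g]-P_{\hat Q}[g]\big).\tag{6}$$
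By joint convexity of $h^2$, we have $h(P_Q,P_{\hat Q})\le\operatorname{diam}(\hat Q)$.

*Case $d=1$.* Here $|g|\le1$, so (1), (5) and (6) give
$$|X|\le\sqrt2\rho+2\sum_{\ell=1}^L\sum_{Q\in\mathcal Q_\ell}|b(Q)|\operatorname{diam}(\hat Q).\tag{7}$$
By (5), Cauchy–Schwarz and Lemma 5.4, level $\ell$ contributes $O(\rho\min\{2^\ell,\beta2^{-\ell}\}^{1/2})$. These terms sum to $O(\rho\beta^{1/4})$, which proves the first bound.

*Case $d=2$.* Let $\|g\|^2:=\sum_z\omega(\{z\})P_z[g^2]$. The first term of (6) is at most $2\rho^2\|g\|$ in absolute value. At each level,
$$\sum_Q\omega(Q)P_Q[g^2]=\sum_Q\omega(Q)P_{\hat Q}[g^2]=\|g\|^2.$$
By (1), (5), Cauchy–Schwarz and Lemma 5.4, level $\ell$ of (6) is at most
$$2\rho^2\Big(\sum_{Q}\operatorname{diam}(\hat Q)^2\Big)^{1/2}\Big(\sum_Q\omega(Q)\big(2P_Q[g^2]+2P_{\hat Q}[g^2]\big)\Big)^{1/2}\le4\rho^2\sqrt{96\beta}\,\|g\|$$
in absolute value. So $|X|\lesssim\rho^2L\sqrt\beta\,\|g\|$. Averaging over the conditioned coordinates gives $\mathbb E\|g\|\le N_{ij}(t)$ by Jensen's inequality. Sum over the pairs and apply Lemma 5.2. ∎

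*Proof of Theorem 1.1.* Let $m$ be the largest power of two below $1/\rho$, and let
$$\beta=\max\{\rho^{-4/5},\ n^{-1/3}\rho^{-4/3}\}.$$
By Lemma 5.1, (4) and Lemma 5.5, the swap regret is at most a constant times
$$\ln(4/\rho)\Big(\rho+\frac1\beta+\min\big\{\rho\beta^{1/4},\ \rho^2\sqrt{n\beta}\big\}\Big).$$
For either value of $\beta$, the corresponding term in the minimum equals $1/\beta$. Finally, $\rho+1/\beta=\Phi_n(\rho)$. ∎

*Proof of the upper bounds in Theorems 1.2 and 1.3.* Let $\psi(\rho)=C\,\Phi_n(\rho)\ln(4/\rho)$ for a large constant $C$, with $\psi(0)=0$. This function is continuous and increasing on $[0,1]$. Set $\mathsf{CAL}=\psi(\mathsf{RCE})$.

For $0<\alpha<\psi(1)$, actionability follows from Theorem 1.1 with $\rho=\psi^{-1}(\alpha)$. For $\alpha=0$ the sources are calibrated, and the best response has no regret. For $\alpha\ge\psi(1)\ge2$, the best response again suffices.

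For a calibrated source, Theorem 4.1 gives $\mathsf{RCE}(S)\lesssim\sqrt{\log T/T}$ with probability at least $1-1/T$. We have $\psi(1)=O(1)$, and $\Phi_n(K\rho)\le K^{4/3}\Phi_n(\rho)$ for $K\ge1$. Hence $\mathbb E[\mathsf{CAL}(S)]\lesssim\Phi_n(T^{-1/2})\log^{5/3}T$.

For Theorem 1.3, use $\Psi_n$ and Theorem 5.3 in the same way. ∎

## 6 Lower bounds

Fix an $n$-actionable measure $\mathsf{CAL}$ and a number $\alpha\ge0$. Call a source *accepted* if its $\mathsf{CAL}$ is at most $\alpha$. Put
$$\gamma:=\alpha+2T^{-1/2},\qquad c:=10^{-7},\qquad\Gamma_N:=\Big\{\tfrac13+\tfrac j{3N}:j=1,\dots,N\Big\}.$$
Two sources form an *$\eta$-pair on $\Gamma_N$* if they have the same marginal distribution of $p$, supported in $\Gamma_N$, and their conditional means $q(p),q'(p)$ satisfy
$$\mathbb E(q-p)^2\le\eta^2,\qquad\mathbb E(q'-p)^2\le\eta^2,\qquad\mathbb E|q-q'|\ge\eta/64.$$
All our lower bounds rely on the following lemma.

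**Lemma 6.1.** Assume that:

- for every $x\in[0,1]$, some accepted source always predicts $x$ and has $|\mathbb Ey-x|\le T^{-1/2}$;
- two accepted sources $\mathcal D,\mathcal D'$ form an $\eta$-pair on $\Gamma_N$;
- either $18N^2\gamma\le c$, or the responses are post-processed best responses and $18N\gamma\le c$.

Then $\gamma\gtrsim\min\{\sqrt n\,\eta^2,\eta\}$.

*Proof.* We may assume $\gamma\le\eta$.

*Step 1: responses are nearly optimal for the predictions.* Given $p\in[0,1]^n$, take the product of the accepted sources that always predict $p_1,\dots,p_n$. Apply actionability with the constant swap to $r_Z^*(p)$. Since $|\partial_ju|\le1$, every task satisfies
$$\mathbb E_{a\sim r_{Z,\alpha}(p)}[G(p)-u(a,p)]\le n\gamma.\tag{8}$$

*Step 2: the task.* Let $w:\Gamma_N\to\{\pm1\}$ be the sign of $q-q'$, chosen arbitrarily where this is zero or undefined. Let $\lambda=c\min\{n^{-1/2},(n\eta)^{-1}\}$. The actions are $a=(v,\theta)\in\Gamma_N^n\times\mathbb R$, and
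$$U(a,y)=-\frac1{2n}\sum_j(v_j-y_j)^2+\frac1{2n\lambda}\cos\Big(\lambda\sum_jw(v_j)y_j-\theta\Big).$$
Flipping one outcome changes each of the two terms by at most $1/(2n)$, so this is an $n$-case task. Define
$$\chi(x):=e^{-\mathrm i\theta}\prod_j\big(1-x_j+x_je^{\mathrm i\lambda w(v_j)}\big),$$
which also depends on $a$. For independent outcomes with means $x$, the expected cosine is $\operatorname{Re}\chi(x)$.

Each factor of the product has modulus in $[\cos(\lambda/2),1]$, and this modulus does not depend on $a$. Consequently $1-n\lambda^2/8\le|\chi|\le1$ and $|\chi(x)-\chi(x')|\le\lambda\|x-x'\|_1$. It also follows that a best response to $x$ chooses each $v_j$ nearest to $x_j$. For $p\in\Gamma_N^n$,
$$G(p)-u(a,p)=\tfrac12\|v-p\|_2^2+\tfrac1{2\lambda}\big(|\chi(p)|-\operatorname{Re}\chi(p)\big).\tag{9}$$

Let $r=r_{Z,\alpha}$. The joint law of $(p,a)$ is the same under $\mathcal D^{\otimes n}$ and $\mathcal D'^{\otimes n}$. Expectations and $L^2$ norms below refer to this law.

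*Step 3: the action reveals the predictions.* We claim that
$$\frac1n\sum_j\Pr[v_j\ne p_j]\le c.\tag{10}$$
By (8) and (9), the left side is at most $18N^2\gamma$. This settles the first alternative.

For the second alternative, fix $p\in\Gamma_N^n$. Consider the two tasks with actions in $\{0,1\}^n$ and utilities
$$\frac1n\sum_ja_j\Big(\pm(y_j-p_j)-\frac1{9N}\Big).$$
A best response to $\tilde p$ has $a_j=1$ whenever $\pm(\tilde p_j-p_j)>\frac1{9N}$. Each such coordinate adds $\frac1{9N}$ to $G(p)-u(a,p)$. By (8), the expected fraction of coordinates with $|\tilde p_j-p_j|>\frac1{9N}$ is at most $18N\gamma$. The same post-processing is used in the task of Step 2, where every other coordinate has $v_j=p_j$. This proves (10).

Equations (8) and (9) also give $\mathbb E[1-\operatorname{Re}\chi(p)]\le n\lambda^2/8+2\lambda n\gamma\le3c$. Since $|\chi|\le1$ implies $|1-\chi|^2\le2(1-\operatorname{Re}\chi)$,
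$$\|1-\chi(p)\|_{L^2}\le\sqrt{6c}.\tag{11}$$

*Step 4: the two sources have different phases.* Write $q_j=q(p_j)$ and $q'_j=q'(p_j)$, and let $x^{(j)}=(q_1,\dots,q_{j-1},0,q'_{j+1},\dots,q'_n)$. Telescoping the product gives
$$\chi(q)-\chi(q')=\sum_j(q_j-q_j')\big(e^{\mathrm i\lambda w(v_j)}-1\big)\chi(x^{(j)})=\mathrm i\lambda\sum_j(q_j-q_j')\big(w(p_j)+R_j\big),$$
where
$$|R_j|\le\lambda/2+2\,\mathbb I[v_j\ne p_j]+|\chi(x^{(j)})-1|.$$
By Minkowski's inequality, $\|\chi(x^{(j)})-\chi(p)\|_{L^2}\le\lambda(1+n\eta)\le2c$. With (10) and (11), this gives $\frac1n\sum_j\|R_j\|_{L^2}\le7\sqrt c$. We also have $\|q_j-q_j'\|_{L^2}\le2\eta$ and $(q_j-q_j')w(p_j)=|q_j-q_j'|$. Hence
$$K:=\mathbb E\operatorname{Im}\big(\chi(q)-\chi(q')\big)\ge\lambda n\eta\Big(\frac1{64}-14\sqrt c\Big)\ge\frac{\lambda n\eta}{128}.$$

*Step 5: the swaps.* Replacing $\theta$ by $\theta+\tau$ multiplies $\chi$ by $e^{-\mathrm i\tau}$, and
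$$\operatorname{Re}(e^{-\mathrm i\tau}\chi)\ge\operatorname{Re}\chi+\tau\operatorname{Im}\chi-\tau^2/2.$$
Use $\tau=K/2$ under $\mathcal D^{\otimes n}$ and $\tau=-K/2$ under $\mathcal D'^{\otimes n}$. Both sources are accepted, so adding the two gains gives
$$2\alpha\ge\frac1{2n\lambda}\Big(\frac{K^2}2-\frac{K^2}4\Big)\gtrsim\lambda n\eta^2=c\min\{\sqrt n\,\eta^2,\eta\}.\qquad∎$$

**Lemma 6.2.** Let $\mathsf{CAL}$ be $\varepsilon$-testable, and let $\alpha=256\varepsilon$. Then the first assumption of Lemma 6.1 holds. Moreover, for $1\le N\le T$, two accepted sources form an $\eta$-pair on $\Gamma_N$ with $\eta=8\sqrt{N/T}$.

*Proof.* By Markov's inequality, a sample from a calibrated source is accepted with probability at least $255/256$. A sample from the calibrated source that always predicts $x$ has outcome mean within $T^{-1/2}$ of $x$ with probability at least $3/4$. Some sample has both properties, which proves the first claim.

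Next, draw $p_1,\dots,p_T$ uniformly from $\Gamma_N$, and draw $y_t,y_t'\sim\mathsf{Ber}(p_t)$ independently. Let $S$ and $S'$ be the two empirical distributions, with conditional means $q$ and $q'$. The quantity $\mathbb E_S(q-p)^2$ has expectation at most $N/(4T)$, so it exceeds $\eta^2$ with probability at most $1/256$. The same holds for $S'$. Let
$$X:=\mathbb E_S|q-q'|=\frac1T\sum_{x\in\Gamma_N}|Y_x|,\qquad Y_x:=\sum_t\mathbb I[p_t=x](y_t-y_t').$$

Each $Y_x$ is a sum of i.i.d. symmetric variables in $\{0,\pm1\}$. Its variance satisfies $\sigma_x^2\ge\frac{4T}{9N}\ge\frac49$, so $\mathbb EY_x^4\le\sigma_x^2+3\sigma_x^4\le6\sigma_x^4$. Hölder's inequality gives $\mathbb E|Y_x|\ge\sigma_x/\sqrt6$, and so $\mathbb EX\ge\frac14\sqrt{N/T}$. Also $\mathbb EX^2\le\mathbb E\,\mathbb E_S(q-q')^2\le N/(2T)$.

By the Paley–Zygmund inequality, $X\ge\frac18\sqrt{N/T}=\eta/64$ with probability at least $1/32$. The two second-moment conditions and the two acceptance conditions fail with total probability at most $1/64$. So some realization satisfies all five conditions. ∎

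*Proof of the lower bounds in Theorems 1.2 and 1.3.* Let $\alpha=256\varepsilon$.

We first show that $\alpha\gtrsim T^{-1/2}$, as in [BHNU26]. Take $A=\{0,1\}$ and the affine utility $U(a,y)=\frac1n\sum_j\mathbb I[y_j=a]$. By symmetry, assume that the response to $(\frac12,\dots,\frac12)$ plays 0 with probability at least $1/2$. By Paley–Zygmund, the mean of $T$ fair bits is at least $\frac12+\frac1{4\sqrt T}$ with probability at least $3/32$. So some such sample $S$, with all predictions equal to $1/2$, is accepted. On $S^{\otimes n}$, swapping 0 to 1 gains at least $\frac1{4\sqrt T}$. Thus $\alpha\ge\frac1{4\sqrt T}$, and $\gamma\le9\alpha$.

For Theorem 1.2, let $N=\lfloor\sqrt{c/(18\gamma)}\rfloor$. For Theorem 1.3, let $N=\lfloor c/(18\gamma)\rfloor$. In both cases $N\le T$. If $N=0$, then $\gamma\gtrsim1$ and we are done. Otherwise, Lemmas 6.1 and 6.2 give
$$\gamma\gtrsim\min\big\{\sqrt n\,N/T,\ \sqrt{N/T}\big\}.$$
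With $N\gtrsim\gamma^{-1/2}$, this gives $\gamma\gtrsim\min\{n^{1/3}T^{-2/3},T^{-2/5}\}$. With $N\gtrsim1/\gamma$, it gives $\gamma\gtrsim\min\{n^{1/4}T^{-1/2},T^{-1/3}\}$. ∎

## 7 Testability with General Estimators

We now prove Theorem 1.4. The upper bound adds a reweighted chi-square statistic to $\mathsf{RCE}$, in the spirit of [VV17]. The lower bound uses Ingster's mixture method [IS03].

Let $z$ be the grid prediction for a given $m$. For $1\le\ell\le\lceil\log_2(m+2)\rceil$ and a dyadic interval $Q\in\mathcal Q_\ell$, let $W_Q:=\sqrt{\Pr[z\in Q]+2^{-\ell}}$. Define
$$V_{m,\ell}(\mathcal D)^2:=\sum_{Q\in\mathcal Q_\ell}\frac{\big(\mathbb E[(y-p)\mathbb I[z\in Q]]\big)^2}{W_Q},\qquad \mathsf{RCE}^+:=\max\Big\{\mathsf{RCE},\ \sup_{m,\ell}\min\{V_{m,\ell},1/m\}\Big\}.$$
This measure takes values in $[0,1]$ and vanishes on calibrated sources.

**Lemma 7.1.** Let $\rho\in(0,1)$. Every $n$-case task has a response with swap regret $O(\rho^{8/9}\ln(4/\rho))$ whenever $\mathsf{RCE}^+(\mathcal D_i)\le\rho$ for all $i$.

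*Proof.* Use the quantal response with $\beta=\rho^{-8/9}$ and with $m$ the largest power of two below $1/\rho$. Then $V_{m,\ell}\le\rho$ at every level. Apply Cauchy–Schwarz twice, using $\sum_QW_Q^2=2$, $\operatorname{diam}^2\le2$ and Lemma 5.4:
$$\sum_{Q\in\mathcal Q_\ell}|b(Q)|\operatorname{diam}(\hat Q)\le\rho\Big(\sum_QW_Q\operatorname{diam}(\hat Q)^2\Big)^{1/2}\le\rho\Big(2\sum_Q\operatorname{diam}(\hat Q)^4\Big)^{1/4}\lesssim\rho\min\{2^\ell,\beta2^{-\ell}\}^{1/4}.$$
By (7), $|f'|\lesssim\rho\beta^{1/8}=\rho^{8/9}$. Lemma 5.1 and (4) complete the proof. ∎

**Lemma 7.2.** $\mathsf{RCE}^+$ is $O(T^{-1/2}\log T)$-estimable, by an estimator with values in $[0,1]$.

*Proof.* Theorem 4.1 handles $\mathsf{RCE}$. Let $v=C\sqrt{\ln T/T}$ for a large constant $C$. We may assume $v\le1/16$. Discarding all $m>1/v$ costs at most $v$ and leaves $O(\log^2T)$ pairs $(m,\ell)$. Split the sample into three parts of size $T'=\lfloor T/3\rfloor$, and sample the rounding for each point and each $m$.

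Use the first part to form empirical weights $\hat W_Q$. By (2), with probability at least $1-1/T$, all of them satisfy $|\hat W_Q-W_Q|\le v$. The failure event adds at most $1/T$ to the expected error, so fix a first part for which these bounds hold. Since $2^\ell\le4m$,
$$|\hat W_Q/W_Q-1|\le2v\sqrt m\le1/2.$$
Let $\tilde V$ be $V_{m,\ell}$ with $\hat W_Q$ in place of $W_Q$. Then $\tilde V=(1+O(v\sqrt m))V_{m,\ell}$, so their truncations at $1/m$ differ by $O(v)$.

The random vector with entries $\xi_Q=(y-p)\mathbb I[z\in Q]/\sqrt{\hat W_Q}$ satisfies $\|\mathbb E\xi\|_2=\tilde V$. Its second-moment matrix is diagonal, with entries at most $2\sqrt{\Pr[z\in Q]}$. So its covariance matrix has Frobenius norm at most 2. Let $X$ be the inner product of the averages of $\xi$ over the second and third parts. Then
$$\mathbb EX=\tilde V^2,\qquad\operatorname{Var}X\le4\tilde V^2/T'+4/T'^2.$$

We have $(\sqrt{X_+}-\tilde V)^2\le\min\{|X-\tilde V^2|,\ (X-\tilde V^2)^2/\tilde V^2\}$. Use the first bound if $\tilde V^2\le1/T'$ and the second otherwise. In both cases $\mathbb E(\sqrt{X_+}-\tilde V)^2\le8/T'$. The largest error over the $O(\log^2T)$ pairs therefore has expectation $O(T^{-1/2}\log T)$. Substitute these estimates into the definition of $\mathsf{RCE}^+$. ∎

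*Proof of Theorem 1.4.* For the upper bound, let $\psi(\rho)=C\rho^{8/9}\ln(4/\rho)$ and $\mathsf{CAL}=\psi(\mathsf{RCE}^+)$. By Lemma 7.1, this measure is $n$-actionable for all $n$, with the extreme values of $\alpha$ handled as in Section 5.

The function $\psi$ is increasing and concave on $[0,1]$ with $\psi(0)=0$, so $|\psi(x)-\psi(x')|\le\psi(|x-x'|)$. By Lemma 7.2 and Jensen's inequality, $\mathsf{CAL}$ is $O(T^{-4/9}\log^2T)$-estimable.

For the lower bound, let $\mathsf{CAL}$ be $\varepsilon$-estimable, and take $\alpha=16\varepsilon$ and $n=9T$. Calibrated sources are accepted, so the first assumption of Lemma 6.1 holds. Let $N=\lfloor\sqrt{c/(18\gamma)}\rfloor\le T$. As before, we may assume $N\ge1$. Put $\eta=\frac13N^{1/4}T^{-1/2}\le\frac13$.

Let $p$ be uniform on $\Gamma_N$. Let $\mathcal D_0$ be calibrated, and for $w:\Gamma_N\to\{\pm1\}$ let $\mathcal D_w$ have $\mathbb E[y\mid p]=p+\eta w(p)$. For uniformly random $w$, the chi-square divergence of the mixture $\mathbb E_w\mathcal D_w^{\otimes T}$ from $\mathcal D_0^{\otimes T}$ is
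$$\mathbb E_{w,w'}\Big(1+\frac{\eta^2}N\sum_{x\in\Gamma_N}\frac{w(x)w'(x)}{x(1-x)}\Big)^T-1\le\exp\Big(\frac{81\,T^2\eta^4}{8N}\Big)-1=e^{1/8}-1.$$
So their total variation distance is below $1/2$.

Under $\mathcal D_0$, the estimate is at most $8\varepsilon$ with probability at least $7/8$. Hence, for some $w$, this event has probability at least $3/8$ under $\mathcal D_w$. Under that source, the estimate is also within $8\varepsilon$ of $\mathsf{CAL}(\mathcal D_w)$ with probability at least $7/8$. The two events intersect, so $\mathsf{CAL}(\mathcal D_w)\le16\varepsilon$.

Thus $\mathcal D_w$ and $\mathcal D_0$ are accepted and form an $\eta$-pair. Since $\sqrt n\,\eta\ge1$, Lemma 6.1 gives $\gamma\gtrsim\eta\gtrsim\gamma^{-1/8}T^{-1/2}$. Therefore $16\varepsilon+2T^{-1/2}=\gamma\gtrsim T^{-4/9}$, which proves the claim for large $T$. ∎
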